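# When One Extra Officer Is Not Enough: Security Games with Mean-Based Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Enforcement agencies have far fewer officers than sites, and would-be offenders judge their risk by the patrols they have seen. Jalota, Ostrovsky, and Pavone proved that, in a security game with fines, a greedy allocation of $R+1$ resources matches the optimal static allocation of $R$ resources. We ask how far this guarantee extends when the benchmark may move its resources from day to day over a long season. Users are mean-based learners, and a patrol stops all fraud at its location on that day.

With one user type per location, the guarantee survives. With two types, the worst-case number of additional resources needed to match the benchmark's payoff is at least $R/12$. With arbitrarily many types, it lies between $R/e$ and $3R/8+1$. The lower bounds hold for every static allocation, and the greedy algorithm achieves the upper bound. For revenue with $m$ types per location, the worst-case gap is exactly a factor of $m$, and additional resources do not reduce it.

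Finally, we study two extensions with arbitrarily many types. If patrols can be pooled across days, the worst-case number of additional resources with $n>R$ locations is within one of $R\,W((n-R)/(eR))$, where $W$ is the Lambert function. If the game runs forever and users are continually replaced, this number remains at least $0.049R$.

## 1 Introduction

An administrator who polices fraud must decide where to send a small number of officers. Jalota, Ostrovsky, and Pavone [1] model this decision as a security game in which the administrator commits to a patrol probability at each location and fines the users it catches. Although optimal allocations are NP-hard to compute in general, a greedy algorithm with one additional officer does at least as well [1, Theorems 4, 8, and 12]. In their model, a single hire is worth as much as any amount of optimization.

The benchmark in these theorems is static: it uses the same probabilities every day. Users are assumed to know those probabilities because they return to the same location and can estimate them. Models without perfect observability are left as an open direction [1, Appendix A].

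Users who estimate from experience, however, give the administrator a further instrument, which is timing. An early patrol keeps influencing their estimates after the officer has left. We ask whether one additional officer also compensates for ignoring this instrument, and find that the worst-case requirement is instead about 37% of the force.

### 1.1 Examples

*Queue Skipping:* In the transport application of [1], commuters at a share-taxi stand see each day whether an officer is present. A month of daily patrols can keep the queue orderly for some time afterwards. Commuters with the most to gain resume skipping first.

*Traffic Crackdowns:* Police often concentrate on one area and then move on. Sherman [2] proposed rotating such crackdowns to exploit the deterrence that lingers after each one. Our main lower bound uses a schedule of this kind.

### 1.2 Our Contributions

We repeat the game of [1] over a long season against mean-based learners, a class that includes fictitious play and multiplicative weights. As in the main analysis of [1], a patrol prevents fraud at its location while it is there.

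We first show that with one user type per location, the guarantee of [1] improves at no cost: greedy with $R+1$ resources matches every schedule with $R$ resources (Section 4).

Our main result is that this improvement fails as soon as there are two types (Section 5). We construct instances in which every static allocation needs nearly $R/12$ additional resources to match a schedule's payoff. As the number of types grows, this requirement approaches $R/e\approx 0.368R$. We then prove that greedy with $0.375R+1$ additional resources matches every schedule on every instance. We do not close the gap between the two constants.

Next, we show that with $m$ types per location, the worst-case gap in revenue is exactly $m$, however many resources are added (Section 6). Finally, allowing arbitrarily many types, we determine the worst-case requirement to within one resource when patrols can be pooled across days (Section 7). We also show that a linear lower bound persists when there is no season and users turn over (Section 8).

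The appendix contains the proofs that are omitted or only sketched in the main text.

## 2 Related Literature

Stackelberg security games usually assume a defender who commits to one randomized allocation [3]. The work closest to ours is [1], from which we take the stage game, the greedy algorithm, and its analysis through a concave upper approximation. Like [1], we measure the value of sophistication in additional resources, following Bulow and Klemperer [4].

Our users come from the literature on strategizing against learners. Braverman et al. [5] introduced mean-based learning and showed that a seller can extract almost all of a mean-based buyer's value. Our revenue example adapts their idea of building up a learner's cumulative utility and then draining it. Deng et al. [6] gave the continuous-time view that we use. They also proved that a single no-regret learner with two actions cannot be exploited beyond the Stackelberg value. Mansour et al. [7] showed that regret guarantees for each type separately do not give such protection when there are several types.

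Guruganesh et al. [8] studied "free-fall" contracts, which offer incentives and then withdraw them, much as our crackdowns do. Thus, it is known that timing can help. To our knowledge, its worst-case value in resources has not been determined for locations that share a daily budget.

Crackdowns have also been studied in economics. Eeckhout et al. [9] explain them by convexification, and Hernández and Neeman [10] combine enforcement with persuasion. Banerjee et al. [11] study a randomized drunk-driving crackdown with drivers who learn. Convexifying each location's payoff is worth at most one resource in our setting (Lemma 1), so the linear gaps below have a different source.

## 3 Model and Preliminaries

This section recalls the game of [1] and defines its repeated version.

### 3.1 Parameters of Security Game

An administrator has an integer number $R\ge1$ of resources, a set $L$ of $n$ locations, and a fine $k>0$. Each location has finitely many user types. Type $i$ at location $l$ has three positive parameters: a mass of users $\Lambda_l^i$, a gain from fraud $d_l^i$, and a payoff $p_l^i$ to the administrator when its fraud is prevented. We drop indices when they are clear.

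If a location is patrolled with probability $s$, fraud gives a user the utility
$$(1-s)d-sk=(d+k)(t-s),\qquad t=\frac{d}{d+k},$$
and compliance gives zero. This is the case $\beta=1$ of [1]. We call $t$ the type's *threshold*. Every $t\in(0,1)$ arises from some $d$, so we specify types by their thresholds.

### 3.2 Strategies of Administrator and Users

For real $B\ge0$, a *static allocation* of $B$ resources is a point of $\Omega_B=\{\sigma\in[0,1]^L:\sum_l\sigma_l\le B\}$. A *schedule* for a season of $T$ days is a sequence $x^1,\dots,x^T\in\Omega_R$. On day $\tau$, each type chooses a probability of fraud $y^\tau$ and then observes $x_l^\tau$ at its own location.

**Definition 1 (Mean-Based Users [5]).** Users are *mean-based* if there is $\gamma=\gamma(T)\to0$ with the following property for every type. Writing $S^\tau=\sum_{r<\tau}(t-x_l^r)$, we have $y^\tau\ge1-\gamma$ when $S^\tau>\gamma T$, and $y^\tau\le\gamma$ when $S^\tau<-\gamma T$.

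For example, a user who commits fraud exactly when the observed patrol frequency is below $t$ is mean-based. Users are mean-based throughout the paper.

We rescale the season to $(0,1]$, writing $x(u)$ and $y(u)$ for the values on day $\lceil uT\rceil$. Let $X(u)=\int_0^u x$ and $\eta=\gamma+1/T$. Definition 1 gives
$$y(u)\ge1-\gamma\ \text{ if }X(u)<tu-\eta,\qquad y(u)\le\gamma\ \text{ if }X(u)>tu+\eta.\tag{1}$$
A *crackdown* at a location is an interval on which $x=1$.

### 3.3 Administrator Objectives

The payoff and revenue of a schedule are the daily averages of the objectives in [1]:
$$\sum_{l,i}p_l^i\int_0^1\big[1-(1-x_l)y_l^i\big]\,du\qquad\text{and}\qquad\sum_{l,i}k\Lambda_l^i\int_0^1x_l\,y_l^i\,du.$$
Under a static allocation, users best respond and break ties in the administrator's favor. Let $H_l(s)=\sum_{i:t_l^i>s}p_l^i$. Coverage $s$ at location $l$ then gives payoff and revenue
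$$P_l(s)=H_l(0)-(1-s)H_l(s),\qquad Q_l(s)=ks\sum_{i:t_l^i\ge s}\Lambda_l^i.$$
We write $P^*(B)$ and $Q^*(B)$ for the optimal totals over $\Omega_B$.

All $o(1)$ terms refer to $T\to\infty$ for a fixed instance and a fixed function $\gamma$. Our upper bounds hold for every realized sequence of patrols, so they cover adaptive and randomized schedules. In our lower bounds, a value $v$ is *attainable* if deterministic $0/1$ schedules, fixed in advance, earn at least $v-o(1)$ against all mean-based users.

The *worst-case number of additional resources* is the infimum of those $E$ for which every schedule, on every instance, has payoff at most $P^*(R+E)+o(1)$.

The greedy algorithm of [1, Appendix C] replaces each $P_l$ by its least concave majorant and funds the resulting linear segments in decreasing order of slope. Let $G(B)$ be its payoff with $B$ resources. For a price $\lambda\ge0$, define
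$$g_l(\lambda)=\max_{s\in[0,1]}\big[P_l(s)-\lambda s\big].$$
We use the guarantee of [1] in the following dual form, proved in Appendix B.1.

**Lemma 1 (Price Certificate for Greedy).** *For every $B>0$, there is $\lambda\ge0$ such that $G(B+1)\ge\lambda B+\sum_l g_l(\lambda)$.*

## 4 Revenue and Payoff Maximization with Homogeneous Users

We begin with one type per location. The following bounds depend only on the total time a location is patrolled. They are proved in Appendix B.2.

**Lemma 2 (Bounds from Total Patrol Time).** *If a location has $X(1)=A$, then each of its types satisfies*
$$\int_0^1[1-(1-x)y]\,du\le\min\{1,A/t\}+o(1),\qquad\int_0^1xy\,du\le\min\{A,t\}+o(1).$$

**Theorem 1 (One Additional Resource Suffices for Homogeneous Users).** *With one type per location, every schedule has payoff at most $G(R+1)+o(1)$ and revenue at most $Q^*(R)+o(1)$.*

*Proof.* Let $A_l=X_l(1)$, so that $\sum_lA_l\le R$, and let $q_l=\min\{1,A_l/t_l\}$. For every $\lambda\ge0$,
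$$p_lq_l-\lambda A_l\le q_l(p_l-\lambda t_l)\le\max\{0,p_l-\lambda t_l\}\le g_l(\lambda).$$
Summing over locations and applying Lemmas 1 and 2 proves the payoff bound. For revenue, the feasible static allocation $\sigma_l=\min\{A_l,t_l\}$ earns the bound in Lemma 2. ∎

Since $Q^*(R)$ is computed greedily in this setting [1, Theorem 1], simple static policies remain sufficient for both objectives.

## 5 Payoff Maximization with Heterogeneous Users

This section shows that several types per location make the required number of additional resources linear in $R$. We present the lower bound first and then a nearly matching guarantee for greedy.

### 5.1 Lower Bound for Static Allocations

For $m\ge2$, define
$$\rho_m=\frac{m-1}{m+1}\Big(1-\frac1m\Big)^m.$$
Then $\rho_2=1/12$, and $\rho_m\to1/e$ as $m\to\infty$.

**Theorem 2 (Linear Lower Bound on Additional Resources).** *For every $R\ge1$, $m\ge2$, and $\epsilon>0$, there is an instance with at most $m$ types per location in which $P^*(B)\le B$ for all $B$, while payoff $(1+\rho_m-\epsilon)R$ is attainable with $R$ resources.*

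*Proof (Sketch).* The instance has two kinds of location, and both return at most one unit of payoff per unit of static coverage.

At the first kind, users are almost impossible to deter. A patrol is worth about $1$ per unit of time, whenever it occurs.

At the second kind, users have small and varied thresholds. A unit of patrol at time $u$ raises the observed frequency at each later time $v$ by $1/v$. With many types, it is therefore worth about $\int_u^1dv/v=\ln(1/u)$.

Both values average to $1$ over the season. A schedule can take the larger one at each moment, rotating through locations of the second kind until time $1/e$ and then moving to the first kind. Each officer earns about
$$\int_0^1\max\{1,\ln(1/u)\}\,du=1+1/e.$$
With $m$ types, $m(1-u^{1/m})$ replaces $\ln(1/u)$. ∎

Appendix B.3 gives the full proof. The bound is unconditional and applies even to the optimal static allocation. With two types, one additional resource is already insufficient when $R\ge13$.

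### 5.2 Resource Augmentation Guarantee for Greedy Algorithm

**Theorem 3 (Greedy with $3R/8+1$ Additional Resources).** *On every instance, every schedule with $R$ resources has payoff at most $G(11R/8+1)+o(1)$.*

The proof uses two lemmas. The first reduces arbitrary populations to a one-parameter family. For $c\in(0,1)$, let $\bar c=1-c$ and define
$$h_c(s)=\begin{cases}\dfrac{c-s}{1-s},&s\le c,\\[4pt]0,&s\ge c,\end{cases}\qquad F_c(b,A)=cA+\int_b^{1-A}\min\Big\{c,\frac{\bar cA}{z}\Big\}\,dz,$$
where $b,A\ge0$ and $b+A\le1$.

**Lemma 3 (Extremal Locations).**

1. *For every location and $\lambda>0$, there is $c\in(0,1)$ such that $H(0)=g(\lambda)+\lambda c$ and $H\ge\lambda h_c$.*
2. *For every $c\in(0,1)$ and $\epsilon>0$, there is a location with $P(s)\le s$ for all $s$ at which a single crackdown on $(b,b+A]$ has payoff at least $F_c(b,A)-\epsilon-o(1)$, uniformly in $b$ and $A$.*

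The second lemma is the main technical step. It gives a surcharge on early patrols that covers the gain from any patrol sequence.

**Lemma 4 (Price of Early Patrols).** *Let $a=3/8$ and $\omega(u)=\max\{\ln(a/u),0\}$. For every $c\in(0,1)$ and every step function $x:(0,1]\to[0,1]$,*
$$\int_0^1\big[c-(1-x(u))\,h_c(X(u)/u)\big]\,du\le\int_0^1(1+\omega(u))\,x(u)\,du.$$

*Proof (Sketch) of Theorem 3.* By Lemmas 3 and 4, location $l$ contributes at most $g_l(\lambda)+\lambda\int(1+\omega)x_l+o(1)$. At most $R$ resources are used on any day, and $\int_0^1\omega=3/8$. Summing over locations and applying Lemma 1 gives the result. ∎

The theorem and both lemmas are proved in Appendix B.4. One might expect the true constant to be $1/e$. The following example shows that it is slightly larger.

**Example 1 (A Long Final Crackdown).** Let each officer follow the schedule of Theorem 2, with $m$ large, until time $0.28$. The officer then conducts one crackdown on $(0.28,0.39]$ at a location from Lemma 3(2) with $c=11/39$. The remaining time is spent at a location of the first kind. We still have $P^*(B)\le B$, while the payoff per officer approaches
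$$1+0.28\ln\frac1{0.28}+0.11\cdot\frac{28}{39}\Big(\ln\frac{89}{28}-1\Big)>1.3687.$$
Hence, the worst-case number of additional resources lies between $0.3687R$ and $0.375R+1$.

## 6 Revenue Maximization with Heterogeneous Users

Static revenue need not increase with coverage, because deterred users pay no fines. As a result, additional resources cannot always substitute for timing.

**Theorem 4 (Tight Revenue Gap).** *With at most $m$ types per location, every schedule has revenue at most $m\,Q^*(R)+o(1)$. Conversely, for every $R\ge1$ and $\epsilon>0$, there is such an instance in which revenue $(m-\epsilon)\sup_BQ^*(B)$ is attainable with $R$ resources.*

*Proof (Sketch).* By Lemma 2, the revenue collected from the $i$th types of all locations is at most what one static allocation could collect. For the converse, take widely separated thresholds, so that any static coverage collects substantial revenue from at most one type. A crackdown at the end of the season moves the observed frequency through all the thresholds and collects from every type. ∎

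Appendix B.5 gives the full proof. The greedy revenue algorithm with $R+1$ resources earns at least $Q^*(R)$ [1, Theorem 8]. It is therefore a $1/m$ approximation to the best schedule, and no static policy has a better worst-case ratio.

## 7 Extension I: Pooling Patrols across Days

Some budgets count inspections per season rather than officers per day. A *pooled schedule* may choose any $x^\tau\in[0,1]^L$ with $\sum_{\tau,l}x_l^\tau\le RT$. In this setting, we determine the answer to within one resource. Let $W$ be the inverse of $w\mapsto we^w$ on $[0,\infty)$.

**Theorem 5 (Additional Resources under a Pooled Budget).** *Let $1\le R<n$ and $E=R\,W\big(\frac{n-R}{eR}\big)$.*

1. *On every instance with $n$ locations, every pooled schedule has payoff at most $G(R+E+1)+o(1)$.*
2. *For every $\epsilon>0$, there is an instance with $n$ locations and sufficiently many types in which $P^*(B)\le B$ for all $B$, while payoff $R+E-\epsilon$ is attainable by pooled schedules.*

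*Proof (Sketch).* The payoff bound of Lemma 2 is attained by placing all patrols at the start of the season. By Lemma 3, patrol time $A$ is then worth $\max_cF_c(0,A)$ static resources in the worst case. This function is concave in $A$, so the worst case spreads the budget equally. ∎

Appendix B.6 gives the full proof. As $n/R$ grows, $E$ is asymptotic to $R\ln(n/R)$. The constant factor in Theorem 3 thus depends on the budget being a daily one.

## 8 Extension II: User Turnover

So far, all users begin learning on the same day and the season has a known end. A linear lower bound needs neither feature.

Suppose that the game runs forever with $R$ resources per day. Each day, a new cohort arrives at every location and stays for $T$ days. A cohort holds a $1/T$ share of every type and is mean-based with respect to its own observations. Payoff is the long-run daily average.

**Theorem 6 (Linear Lower Bound under Turnover).** *For every $R\ge1$, there is an instance with $3R$ identical locations and sufficiently many types in which $P^*(B)\le B$ for all $B$, while a periodic schedule with $R$ resources has payoff at least $1.049R-o(1)$.*

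In this schedule, each officer cycles through three locations and stays at each for half a user's lifetime. The proof, in Appendix B.7, averages Lemma 3(2) over the cohorts.

## 9 Conclusion and Future Work

Against mean-based users, the one-officer guarantee of [1] extends to arbitrary schedules when each location has one type, and fails when there are two. With unrestricted types, matching a schedule's payoff requires about 37% more resources in the worst case. The greedy algorithm remains close to the best static policy in this comparison, so nearly all of that worst-case cost comes from ignoring timing.

Three questions remain open. The first is the exact constant between $0.3687$ and $0.375$. The second is the corresponding constant for a fixed number of types or under turnover. The third is whether a simple time-varying policy can match the optimal schedule with a constant number of additional resources.

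## Appendix A: Additional Discussion on Modeling Assumptions

Our comparison does not handicap static allocations by evaluating them against best-responding users. Suppose that patrols are drawn independently each day with mean $\sigma$. By the law of large numbers, a mean-based type with $t\ne\sigma_l$ best responds to $\sigma_l$ on all but $o(T)$ days in expectation. A type with $t=\sigma_l$ can do no better for the administrator than favorable tie-breaking. Static play therefore earns at most its nominal value plus $o(1)$ against learners.

The lower bounds are worst-case constructions and do not estimate the gains in a particular application. Theorems 2 and 6 count the fraud that patrols prevent directly. We make no claim for the variant $\beta=0$ of [1], in which patrols only detect fraud.

## Appendix B: Proofs

We describe schedules by intervals of $(0,1]$. Rounding their endpoints down to whole days preserves feasibility and changes each $X$ by $O(1/T)$, which the $o(1)$ terms absorb.

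We will twice use the identity
$$\max_{r>0}\frac{K\ln r}{r+K}=W(K/e)\qquad(K>0).\tag{2}$$
To verify it, let $w=W(K/e)$, so that $K=we^{w+1}$. The concave function $\ln r-wr/K$ has maximum $w$, attained at $r=e^{w+1}$. Thus $K\ln r\le w(r+K)$, with equality at a point $r>1$.

### B.1 Proof of Lemma 1

Each $P_l$ is nondecreasing, right-continuous, piecewise linear, and constant from its largest threshold onward. The vertices of its least concave majorant lie on its graph.

If the segments have total length at most $B$, greedy funds them all and earns $\sum_lg_l(0)$. We can then take $\lambda=0$.

Otherwise, let $\lambda$ be the slope of the first segment that brings the funded length to at least $B$. Every segment has length at most one, so greedy with $B+1$ resources completes this segment. At that moment, each $\sigma_l$ is at a vertex whose earlier segments have slope at least $\lambda$ and whose later segments have slope at most $\lambda$. Hence $P_l(\sigma_l)-\lambda\sigma_l=g_l(\lambda)$, and
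$$\sum_lP_l(\sigma_l)\ge\lambda B+\sum_lg_l(\lambda).$$
Allocating further resources cannot lower the payoff. ∎

### B.2 Proof of Lemma 2

Let $Z(u)=u-X(u)$ be the unpatrolled time up to $u$. If $Z(u)>((1-t)A+\eta)/t$, then $(1-t)X(u)<tZ(u)-\eta$, which is equivalent to $X(u)<tu-\eta$. Since $dZ=(1-x)\,du$ and $Z(1)=1-A$, (1) gives
$$\int_0^1(1-x)y\,du\ge(1-\gamma)\max\Big\{0,\,1-\frac{A+\eta}{t}\Big\}.$$
This proves the first bound.

If $X(u)>t+\eta$, then $y(u)\le\gamma$ by (1). Since $dX=x\,du$, we obtain $\int_0^1xy\,du\le\min\{A,t+\eta\}+\gamma$, which proves the second. ∎

### B.3 Proof of Theorem 2

Fix $\theta\in(0,1)$ and an integer $N$ with $N^{-1/m}\le\theta$, and let $u_j=j/N$. Each of the $R$ officers receives a separate copy of the following locations. The masses $\Lambda$ are arbitrary.

- A *base* location has one type, with $t=p=1-\theta$.
- For $j=1,\dots,N-1$, location $j$ has $m$ types. Let $v_i=u_j^{1-i/m}$ for $0\le i\le m$, so that $u_j=v_0<\dots<v_m=1$. For $1\le i\le m$, set
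$$t_i=\frac1{Nv_i},\qquad p_i=(1-\theta)(t_i-t_{i+1}),\qquad\text{where }t_{m+1}=0.$$

The thresholds decrease in $i$, and $t_1\le N^{-1/m}\le\theta$.

**Static allocations.** The base location satisfies $P(s)\le s$. At location $j$, the sum of the $p_i$ with $t_i\le s$ telescopes to at most $(1-\theta)s$, and $H(s)\le t_1\le\theta$. Hence
$$P(s)=\sum_{i:t_i\le s}p_i+sH(s)\le s.$$
It follows that $P^*(B)\le B$ for all $B$.

**The schedule.** During $(u_{j-1},u_j]$, the officer patrols location $j$ if $m(1-u_j^{1/m})>1$, and the base location otherwise. An interval at the base location earns $(1-\theta)/N$.

After a crackdown at location $j$, we have $X=1/N$ there. By (1), type $i$ commits fraud with probability at most $\gamma$ for $v_0<u<v_i-\eta/t_i$. Up to $o(1)$, this location earns at least
$$\sum_{i=1}^mp_i(v_i-v_0)=(1-\theta)\sum_{i=1}^mt_i(v_i-v_{i-1})=\frac{1-\theta}{N}\,m\big(1-u_j^{1/m}\big),$$
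where the first equality is summation by parts.

Each officer therefore earns at least $\frac{1-\theta}{N}\sum_{j=1}^N\max\{1,m(1-u_j^{1/m})\}-o(1)$. As $\theta\to0$ and $N\to\infty$, the main term converges to
$$1+\int_0^{(1-1/m)^m}\big(m-1-mu^{1/m}\big)\,du=1+\rho_m.$$
Choosing $\theta$ small and then $N$ large completes the proof. ∎

### B.4 Proof of Theorem 3

Take $\lambda$ from Lemma 1 with $B=11R/8$. If $\lambda=0$, greedy earns $\sum_lH_l(0)$, which no schedule can exceed.

Otherwise, fix a location, take $c$ from Lemma 3(1), and let $s(u)=X(u)/u$. If $u\ge\sqrt\eta$ and $t>s(u)+\sqrt\eta$, then $X(u)<tu-\eta$. For $u\ge\sqrt\eta$, (1) therefore gives
$$\sum_ip^iy^i(u)\ge(1-\gamma)H\big(s(u)+\sqrt\eta\big)\ge(1-\gamma)\lambda\Big(h_c(s(u))-\frac{\sqrt\eta}{\bar c}\Big),$$
because $h_c$ is $1/\bar c$-Lipschitz. The location's payoff is consequently at most
$$H(0)-\lambda\int_0^1(1-x)h_c(s(u))\,du+o(1)\le g(\lambda)+\lambda\int_0^1(1+\omega)x\,du+o(1),$$
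where we used $H(0)=g(\lambda)+\lambda c$ and Lemma 4.

Since $\sum_lx_l(u)\le R$ and $\int_0^1\omega=3/8$, the total payoff is at most $\sum_lg_l(\lambda)+\lambda B+o(1)$. Lemma 1 completes the proof. ∎

#### B.4.1 Proof of Lemma 3

**Part 1.** Let $c=\min_{s\in[0,1]}[s+(1-s)H(s)/\lambda]$, so that $g(\lambda)=H(0)-\lambda c$. The minimum is attained, and it is positive because $H(0)>0$. Evaluating at the largest threshold shows that $c<1$. By the definition of $c$, we have $(1-s)H(s)\ge\lambda(c-s)$ for all $s\in[0,1]$. This gives $H\ge\lambda h_c$.

**Part 2.** Take $M$ types with $t_i=ic/M$ and $p_i=h_c(t_{i-1})-h_c(t_i)$, where $t_0=0$. Then $H(s)=h_c(t_{i-1})$ on $[t_{i-1},t_i)$. Hence $H(0)=c$, and $h_c\le H\le h_c+\epsilon$ for large $M$. In particular, $P(s)=c-(1-s)H(s)\le s$.

The crackdown earns $cA$ while it lasts. Afterwards, (1) gives $y(u)\le\gamma$ for a type with threshold $t$ as long as $u<(A-\eta)/t$. Uniformly in $b$ and $A$, the remaining payoff is therefore at least
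$$\int_{b+A}^1[c-H(A/u)]\,du-o(1)\ge\int_{b+A}^1[c-h_c(A/u)]\,du-\epsilon-o(1).$$
The claim follows by substituting $z=u-A$ and using
$$c-h_c(s)=\min\Big\{c,\frac{\bar c\,s}{1-s}\Big\}\qquad(0\le s<1).\tag{3}$$
∎

#### B.4.2 Proof of Lemma 4

Let $Z(u)=u-X(u)$, $A=X(1)$, and $D=1-A$. The claim is immediate if $A\in\{0,1\}$, so assume $0<A<1$. Times with $Z=0$ have $x=1$ almost everywhere and do not contribute below. By (3) and $\int_0^1\omega=a$, the claim is equivalent to
$$\int_0^1(1-x)\Big[\min\Big\{c,\frac{\bar cX}{Z}\Big\}+\omega(u)\Big]\,du-\bar cA\le a.\tag{4}$$

**Step 1: Removing the dependence on the path.** Let $\varphi(z)=\min\{c,\bar cA/z\}$. If $u>a$, the bracket in (4) is at most $\varphi(Z)$. If $u\le a$, bounding a minimum by a weighted average gives
$$\min\Big\{c,\frac{\bar cX}{Z}\Big\}\le\frac Xu\,c+\frac Zu\cdot\frac{\bar cX}{Z}=\frac Xu\le\ln\frac uZ=\omega(Z)-\omega(u),$$
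so the bracket is at most $\omega(Z)$. Since $dZ=(1-x)\,du$, the left side of (4) is at most
$$\Phi=\int_0^D\max\{\omega(z),\varphi(z)\}\,dz-\bar cA.$$

**Step 2: The two functions cross once.** Compare $z\omega(z)$ with $z\varphi(z)=\min\{cz,\bar cA\}$. On $(0,a/e]$, we have $z\omega(z)\ge z>z\varphi(z)$. Beyond $a/e$, the function $z\omega(z)$ is nonincreasing and vanishes from $a$ onward, while $z\varphi(z)$ is positive and nondecreasing. Hence there is $b\in(a/e,a)$ such that $\omega\ge\varphi$ before $b$ and $\omega\le\varphi$ after $b$.

If $D\le b$, then $\Phi\le a$. Otherwise,
$$\Phi=b\ln\frac{ea}{b}+J,\qquad J=\int_b^D\varphi(z)\,dz-\bar cA.$$
The first term is at most $a$, so we may assume $J>0$.

Let $z_0=\bar cA/c$. If $z_0\ge D$, then $J\le cD-cz_0\le0$, so we must have $z_0<D$. If $z_0<b$, then $J=\bar cA(\ln(D/b)-1)$. Lowering $c$ to $A/(A+b)$, with $b$ and $A$ fixed, increases this positive quantity and makes $z_0=b$. The rest of the proof does not use that $b$ is a crossing point, so we may assume $b\le z_0<D$.

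**Step 3: Reduction to one variable.** We now have $J=-cb+\bar cA\ln(D/z_0)$. With $K=c/\bar c$ and $r=D/z_0$, the relation $A+D=1$ gives $A=K/(r+K)$. By (2), $A\ln(D/z_0)\le W(K/e)$. Moreover, $b\ln(ea/b)-cb$ is maximized at $b=ae^{-c}$, where it equals $ae^{-c}$. Thus
$$\Phi\le ae^{-c}+\bar c\,W\Big(\frac{c}{e\bar c}\Big).$$

**Step 4: The remaining inequality.** Let $v=a(1-e^{-c})/\bar c$. To conclude that $\Phi\le a$, we need $ve^v\ge c/(e\bar c)$, or equivalently $a(1-e^{-c})e^{v+1}\ge c$. Since $1-e^{-c}=2e^{-c/2}\sinh(c/2)\ge ce^{-c/2}$, it suffices to show that
$$\ln(ea)-\frac c2+v\ge0.$$
From $1-e^{-c}\ge c-c^2/2$, we obtain
$$v\ge a\Big(c+\frac{c^2}{2(1-c)}\Big)\ge a\Big(c+\frac{c^2+c^3}{2}\Big).$$
The tangent at $c=1/4$ to the convex function $c^2+c^3$ gives $c^2+c^3\ge\frac{11}{16}c-\frac3{32}$. With $a=3/8$ and $\ln(3e/8)>0.019$, we conclude that
$$\ln(ea)-\frac c2+v>0.019-\frac c8+\frac3{16}\Big(\frac{11}{16}c-\frac3{32}\Big)=0.019-\frac9{512}+\frac c{256}>0.$$
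This proves (4). ∎

### B.5 Proof of Theorem 4

**Upper bound.** Let $A_l=X_l(1)$. By Lemma 2, revenue is at most
$$\sum_{i=1}^m\sum_lk\Lambda_l^i\min\{A_l,t_l^i\}+o(1),$$
where absent types contribute zero. For each $i$, the static allocation $\sigma_l=\min\{A_l,t_l^i\}$ is feasible and earns at least the inner sum. Each inner sum is therefore at most $Q^*(R)$.

**Lower bound.** Fix $\theta\in(0,1)$. Take $R$ locations, each with types $t_i=\theta^i$ and $k\Lambda_i=\theta^{-i}$ for $1\le i\le m$. Given coverage $s$, let $j$ be the largest index with $t_j\ge s$. Then
$$Q_l(s)\le\sum_{i\le j}\theta^{j-i}\le\frac1{1-\theta},$$
and $Q_l(s)=0$ if there is no such index. Hence $Q^*(B)\le R/(1-\theta)$ for every $B$.

Now patrol every location on $(1-\theta,1]$ only. By (1), type $i$ commits fraud with probability at least $1-\gamma$ during this crackdown while $X<(1-\theta)t_i-\eta$. Since $X(1)=\theta\ge t_i$, each type pays at least $1-\theta-o(1)$. The revenue is at least $mR(1-\theta)-o(1)$, giving a limiting ratio of at least $m(1-\theta)^2$. Taking $\theta$ small proves the claim. ∎

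### B.6 Proof of Theorem 5

Define $f(0)=0$ and
$$f(A)=A\Big[1+W\Big(\frac{1-A}{eA}\Big)\Big]\qquad(0<A\le1).$$
The function $f$ is continuous. It is concave because it is the perspective of the concave function $1+W(\cdot/e)$, evaluated at $(1-A,A)$. Also, $nf(R/n)=R+E$.

We first show that
$$\max_{c\in(0,1)}F_c(0,A)=f(A)\qquad(0<A<1).\tag{5}$$
If $c\le A$, then $F_c(0,A)=c\le f(A)$. This bound also holds when $A=1$. If $c>A$, let $K=(1-A)/A$ and $r=Kc/\bar c$. Direct integration gives
$$F_c(0,A)=A(1+\bar c\ln r)=A\Big(1+\frac{K\ln r}{r+K}\Big).$$
As $c$ ranges over $(A,1)$, $r$ ranges over $(1,\infty)$, so (2) implies (5).

**Part 1.** By Lemma 2, location $l$ earns at most $V_l(A_l)+o(1)$, where $A_l=X_l(1)$ and $V_l(A)=\sum_ip_l^i\min\{1,A/t_l^i\}$. Each $V_l$ is nondecreasing, so we may increase the $A_l$ within $[0,1]$ until they sum to $R$.

Take $\lambda$ from Lemma 1 with $B=R+E$. As before, the case $\lambda=0$ is immediate. Otherwise, Lemma 3(1) and (3) give, for $A>0$,
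$$V_l(A)=H_l(0)-\int_A^1H_l(A/u)\,du\le g_l(\lambda)+\lambda F_c(0,A)\le g_l(\lambda)+\lambda f(A).$$
The final bound also holds at $A=0$. By concavity,
$$\sum_lV_l(A_l)\le\sum_lg_l(\lambda)+\lambda nf(R/n)\le G(R+E+1).$$

**Part 2.** Choose $c$ attaining (5) at $A=R/n$. Take $n$ copies of the location in Lemma 3(2), with error $\epsilon/n$, and patrol all of them on $(0,R/n]$. This schedule respects the pooled budget and earns at least $nf(R/n)-\epsilon-o(1)$, while $P^*(B)\le B$. ∎

### B.7 Proof of Theorem 6

Take $3R$ copies of the location in Lemma 3(2), with $c=6/7$ and error $\epsilon$. Then $P^*(B)\le B$.

Measure time in units of $T$ days. Each officer cycles through three locations, staying for time $1/2$ at each. Every location is thus patrolled for time $1/2$ and then left alone for time $1$. A cohort lives for time $1$, so it sees at most one crackdown, occupying an interval $(b,b+A]$ of its life. Over one period, the arrival times fall into three groups.

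1. Cohorts arriving during a crackdown have $b=0$, with $A$ ranging over $(0,1/2)$.
2. Cohorts arriving a time $b\in(0,1/2)$ before a crackdown have $A=1/2$.
3. Cohorts arriving a time $b\in(1/2,1)$ before a crackdown have $A=1-b$.

We integrate $F_c(b,A)$ over these arrival times. The terms $cA$ contribute $c(1/8+1/4+1/8)=c/2$. The integral term of $F_c$ vanishes for the third group. For the first and second groups, it contributes
$$\int_0^{1/2}\bar cA\Big(1+\ln\frac{6(1-A)}A\Big)dA=\bar c\Big(\frac{1+\ln6}{8}+\frac{\ln2}{2}-\frac14\Big)$$
and
$$\int_0^{1/2}\min\Big\{cz,\frac{\bar c}{2}\Big\}\,dz=\bar c\Big(\frac14-\frac1{48}\Big),$$
respectively. The second expression follows by exchanging the order of integration.

The long-run payoff of a location is the average lifetime payoff of its cohorts. There are three locations per officer and the period is $3/2$, so we multiply the total above by $2$. The payoff per officer is at least
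$$\frac67+\frac17\Big(\frac{1+\ln6}{4}+\ln2-\frac1{24}\Big)-3\epsilon-o(1)>1.0499-3\epsilon-o(1).$$
Taking $\epsilon=10^{-4}$ completes the proof. ∎
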